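# The cube-root limit of matrix-exponentiated gradient state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the matrix-exponentiated gradient (MEG) estimator of Youssry, Ferrie and Tomamichel can converge. The estimator is updated with raw outcomes of uniformly random Pauli measurements, with a fixed number of shots per step and learning rates in $[0,\frac12]$. Their analysis gives a Frobenius error of nearly $t^{-1/4}$. We show that the best exponent valid for all states at all large times is $1/3$. At every rank-deficient state we find the optimal asymptotic mean squared error over deterministic learning rates, including the constant. It has order $t^{-2/3}$ for mixed states and $(t\log t)^{-2/3}$ for pure states. The same lower bound holds almost surely for learning rates that depend on past data and on the true state. For almost every rank-deficient state, choosing the Pauli measurements adaptively does not improve the almost sure exponent.

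## I. Introduction

An online state estimator revises its description of a quantum system after every measurement. The estimate may be read at any moment, so its error should be small throughout the experiment.

Youssry, Ferrie and Tomamichel [YFT19] built such an estimator from the MEG update [TRW05]. It always returns a valid state, and its only tuning parameter is the learning rate. A version has since been tested experimentally [RYTR23]. With shot noise, they prove a Frobenius error below $t^{-\alpha}$ at most times, for every $\alpha<1/4$. Linear inversion of the same data has error of order $t^{-1/2}$. The gap could come from the analysis, from the learning rate, or from the update itself.

We show that part of the gap can be closed and that the rest belongs to the update. For learning rates in $[0,\frac12]$ and outcomes that are not averaged across steps, our results are the following.

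- A learning rate proportional to $t^{-2/3}$ gives root-mean-square error $O(t^{-1/3})$ at every time, uniformly over states.
- At every rank-deficient state, any learning rate chosen from past data almost surely leaves an error of at least $t^{-1/3-o(1)}$ infinitely often.
- At these states we find the exact optimal constant for deterministic learning rates, and a logarithmic gain for pure states.
- The almost sure exponent $1/3$ also limits adaptive Pauli measurements, provided no non-identity Pauli operator commutes with the support projector.
- Without shot noise and with a constant learning rate, the threshold exponent in the criterion of [YFT19] is $1$, rather than $1/2$.

*Related work:* Azizian et al. [AIMM22] showed that deterministic entropic mirror descent can approach a boundary solution at rate $1/t$. Our Lemma 2 is a version of this effect. Their stochastic analysis [AIMM21] gives a local bound of nearly $t^{-1/2}$ on the Bregman divergence, which again yields the norm exponent $1/4$.

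The cost of an unknown horizon for stochastic gradient descent is studied in [GKKN19, KS26]. The closest lower bound is that of Ou, Paudice and Wang [OPW26]. They also treat predictable step sizes, set progress against noise, and use the conditional Borel–Cantelli lemma. Their exponent $1/3$ concerns the objective gap of a constructed problem with rare large shocks. Here the noise is bounded, the problem is fixed by the physics, and the bound is sharp state by state. Other online tomography algorithms are analysed in [CJL+25, LT26], and our lower bounds do not apply to them.

## II. Summary of main results

Starting from $G_1=0$, the estimator computes

$$
\hat\rho_t=\frac{e^{G_t}}{\operatorname{tr}e^{G_t}},\qquad
G_{t+1}=G_t-2\eta_t\big(\operatorname{tr}(\hat\rho_tX_t)-\hat y_t\big)X_t . \tag{1}
$$

Here $X_t$ is a random Pauli operator and $\hat y_t$ is the average of $N$ shots. We write $g_t=\hat\rho_t-\rho$ for the error and $\|\cdot\|$ for the Frobenius norm.

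Let $\rho$ have dimension $d$ and rank $r<d$, and put $y_X=\operatorname{tr}(\rho X)$. Two numbers govern the error. The first measures how strongly shot noise moves the estimate:

$$
A=\begin{cases}\dfrac1{Nd}\sum_X(1-y_X^2)\,K_\rho(X), & r\ge2,\\[2mm]
\dfrac6{Nd}\sum_X(1-y_X^2)^2, & r=1.\end{cases}
$$

The sums run over non-identity Pauli operators, and $K_\rho$ is the Kubo–Mori variance, defined in (5). The second measures how slowly the estimate leaves the kernel of $\rho$:

$$
B=\frac{r(d-r)(d^2-1)^2}{4d^3}.
$$

Set $\ell_t=1$ if $r\ge2$ and $\ell_t=1+\log t$ if $r=1$. Theorems 2 and 4 show that

$$
\min_{(\eta_t)}\ \limsup_{t\to\infty}\ (t\ell_t)^{2/3}\,\mathbb E\|g_t\|^2=\Gamma_*:=\Big(\tfrac34A^2B\Big)^{1/3}>0, \tag{2}
$$

where the minimum is over deterministic sequences in $[0,\frac12]$. For learning rates that depend on past data, the lower bound holds almost surely, with the expectation removed.

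For the qubit state $|0\rangle$, the constant is $\Gamma_*=(3/2)^{5/3}N^{-2/3}$. For one clean qubit tensored with a maximally mixed register, we have $r=d/2\ge2$ and $A=(r-1/r)/N$. The optimal mean squared error is then of order $d^{5/3}(Nt)^{-2/3}$.

The guarantees of [YFT19] use a weaker criterion, in which the time is drawn at random:

$$
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\{\|g_t\|\ge t^{-\alpha}\}=0. \tag{3}
$$

Suppose (3) is required for all states. With shot noise and non-increasing deterministic learning rates, the threshold is again $\alpha=1/3$. Monotonicity is needed, because an estimator that pauses most of the time can reach every $\alpha<1/2$ (Theorem 5). Without shot noise and with a constant learning rate, the threshold is $\alpha=1$ (Theorem 1).

## III. Preliminaries

We fix the model and then rewrite the update as a stochastic gradient method.

### A. Problem statement

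Let $d=2^m$ with $m\ge1$. Let $\mathcal F_t$ be the information available before step $t$, and let $\mathbb E_t$ be the corresponding conditional expectation.

A *rule* is a sequence of $\mathcal F_t$-measurable learning rates $\eta_t\in[0,\frac12]$. It may depend on $\rho$. A *schedule* is a deterministic rule. We put $S_t=\sum_{s<t}\eta_s$.

Except in Theorem 3, $X_t$ is uniform on the $d^2-1$ non-identity Pauli operators and independent of $\mathcal F_t$. Given $\mathcal F_t$ and $X_t=X$, the outcome $\hat y_t$ is the average of $N$ independent signs with mean $y_X$. Its variance is $(1-y_X^2)/N$. In the noise-free model, $\hat y_t=y_X$.

Let $P$ project onto the support of $\rho$. Put $Q=I-P$, $k=d-r$ and $q_t=\operatorname{tr}(Q\hat\rho_t)$. The letters $c,C$ denote positive deterministic constants that do not depend on time. In almost sure statements, $O(\cdot)$ and $o(\cdot)$ may depend on the sample path. We write $\|M\|_{L^p}=(\mathbb E\|M\|^p)^{1/p}$.

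### B. The MEG method as a gradient method

Equip the traceless Hermitian matrices with $\langle M,M'\rangle=\operatorname{tr}(MM')$. On this space define $\sigma_G=e^G/\operatorname{tr}e^G$ and

$$
f(G)=D(\rho\|\sigma_G)=\log\operatorname{tr}e^G-\operatorname{tr}(\rho G)+\operatorname{tr}(\rho\log\rho).
$$

Then $\nabla f(G)=\sigma_G-\rho$, so the estimation error is the gradient $g_t=\nabla f(G_t)$. We abbreviate $f_t=f(G_t)$.

Put $\kappa=d/(d^2-1)$ and $h_t=2\kappa\eta_t\le\frac23$. Note that $B=rk/(4\kappa^2d)$. Orthogonality of the Pauli operators gives

$$
\Delta_t:=G_{t+1}-G_t=-h_tg_t+\xi_t,\qquad \mathbb E_t\xi_t=0,\qquad \|\Delta_t\|,\|\xi_t\|\le8\sqrt d\,\eta_t . \tag{4}
$$

The Hessian of $f$ at $G$ is the Kubo–Mori variance in the state $\sigma=\sigma_G$:

$$
K_\sigma(M)=\int_0^1\operatorname{tr}(\sigma^u\tilde M\sigma^{1-u}\tilde M)\,du=\sum_{i,j}\Lambda(\sigma_i,\sigma_j)|\tilde M_{ij}|^2. \tag{5}
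$$

Here $\tilde M=M-\operatorname{tr}(\sigma M)I$, the entries refer to an eigenbasis of $\sigma$, and $\Lambda(x,y)=(x-y)/(\log x-\log y)$ is the logarithmic mean. This expression is continuous on the whole state space. Since $\min(x,y)\le\Lambda(x,y)\le(x+y)/2$, every traceless $M$ satisfies

$$
\lambda_{\min}(\sigma)\|M\|^2\le K_\sigma(M)\le\|M\|_{\rm op}^2\le\|M\|^2. \tag{6}
$$

By Duhamel's formula and Hölder's inequality, each derivative of $\operatorname{tr}e^G$ in directions of unit operator norm is bounded by $\operatorname{tr}e^G$. Hence the third derivative of $f$ is uniformly bounded. Finally, Weyl's inequality gives, for ordered eigenvalues,

$$
|\log\lambda_i(\sigma_G)-\log\lambda_i(\sigma_{G'})|\le2\|G-G'\|. \tag{7}
$$

In particular, $\hat\rho_t$ cannot converge to a rank-deficient state while $G_t$ stays bounded.

## IV. Convergence analysis

We first compare MEG with exact gradient descent, which settles the noise-free case. We then prove the lower and upper bounds with shot noise, and finish with criterion (3). Appendix A states the martingale results that we use.

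### A. General bounds for the MEG rule

Let $\mathcal T_t(Z)=Z-h_t\nabla f(Z)$. The first lemma collects known properties of gradient descent. Part (c) is the discrete form of the regularizing estimate for gradient flows [Bre73, AGS08]. Appendix B contains a proof.

**Lemma 1.** *Let $Z_{s+1}=\mathcal T_s(Z_s)$ for $u\le s<t$, and let $R=\sum_{u\le s<t}h_s>0$. For all $Y,Z$:*

*(a) $\|\mathcal T_s(Z)-\mathcal T_s(Y)\|^2\le\|Z-Y\|^2-h_s\langle\nabla f(Z)-\nabla f(Y),Z-Y\rangle\le\|Z-Y\|^2$.*

*(b) $\|\nabla f(Z_s)\|$ is non-increasing in $s$, and $R\|\nabla f(Z_t)\|^2\le f(Z_u)-f(Z_t)$.*

*(c) $\|\nabla f(Z_t)\|^2\le\|\nabla f(Y)\|^2+\|Z_u-Y\|^2/R^2$.*

Define the *reference trajectory* by $\bar G_1=0$ and $\bar G_{t+1}=\mathcal T_t(\bar G_t)$, using the same learning rates as the estimator. Write $\bar\rho_t,\bar g_t,\bar q_t$ for the corresponding quantities, and put $W_t=G_t-\bar G_t$. The reference trajectory commutes with $\rho$. Appendix B uses this to prove the following.

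**Lemma 2.** *(a) For every state, $\|\bar g_t\|\le d^2/S_t$. If $S_t\to\infty$, then $f(\bar G_t)\le C/S_t$, with $C$ depending only on $d$.*

*(b) Let $r<d$. Then $\|\bar G_t\|=O(\log t)$, and $\bar\rho_t$ acts on the kernel of $\rho$ as the scalar $\bar q_t/k$. If $S_t\to\infty$, then*

$$
\bar q_t=(1+o(1))\frac{2\kappa B}{S_t},\qquad \|\bar g_t\|^2\le(1+o(1))\frac B{S_t^2}.
$$

Next we bound the distance between the noisy and exact trajectories.

**Lemma 3.** *(a) For a schedule, let $Z_u=G_u$ and $Z_{s+1}=\mathcal T_s(Z_s)$. For every integer $p\ge1$,*

$$
\mathbb E_u\|G_t-Z_t\|^{2p}\le C_{p,d}\Big(\sum_{u\le s<t}\eta_s^2\Big)^p.
$$

*(b) For any rule and $\nu\ge0$, we have $\|W_t\|=O(t^\nu)$ almost surely on the event $\sum_tt^{-2\nu}\mathbb E_t\|\Delta_t\|^2<\infty$.*

*(c) Let $r<d$. For any rule, $W_t\to0$ almost surely on the event that $\sum_t\mathbb E_t\|\Delta_t\|^2<\infty$ and $S_t\to\infty$. On this event the $k$ smallest eigenvalues of $\hat\rho_t$ are $(1+o(1))\bar q_t/k$, and*

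$$
q_t\ge(1-o(1))\,2\kappa B/S_t. \tag{8}
$$

*Proof.* (a) Write $G_{s+1}-Z_{s+1}=\mathcal T_s(G_s)-\mathcal T_s(Z_s)+\xi_s$, and put $m_p(s)=\mathbb E_u\|G_s-Z_s\|^{2p}$. Expand in $\xi_s$. The linear term has mean zero, so Lemma 1(a) gives

$$
m_p(s+1)\le m_p(s)+C\big(\eta_s^2m_{p-1}(s)+\eta_s^{2p}\big).
$$

Sum over $s$ and use induction on $p$.

(b) The same decomposition gives

$$
\mathbb E_t\|W_{t+1}\|^2\le\|W_t\|^2-h_t\langle g_t-\bar g_t,W_t\rangle+\mathbb E_t\|\Delta_t\|^2. \tag{9}
$$

Apply Lemma 9 to $t^{-2\nu}\|W_t\|^2$.

(c) By (9) and Lemma 9, $\|W_t\|$ converges and $\sum_th_t\langle g_t-\bar g_t,W_t\rangle<\infty$. For large $t$, (6) and (7) give

$$
\langle g_t-\bar g_t,W_t\rangle\ge e^{-2\|W_t\|}\frac{\bar q_t}k\|W_t\|^2.
$$

Since $\eta_t/S_t\ge\log(S_{t+1}/S_t)$, Lemma 2(b) implies $\sum_th_t\bar q_t=\infty$. The limit of $\|W_t\|$ is therefore zero. The eigenvalue statement follows from (7). It implies (8), because $q_t$ is at least the sum of the $k$ smallest eigenvalues. ∎

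### B. Convergence analysis for noise-free measurements

These lemmas already determine the noise-free exponent.

**Theorem 1.** *Consider noise-free measurements and a constant learning rate $\eta\in(0,\frac12]$. For every state,*

$$
\sum_{s\ge t}\mathbb E\|g_s\|^2\le C/t,
$$

*with $C$ depending only on $d$ and $\eta$. Hence (3) holds for all $\alpha<1$. If $r<d$, then $\liminf_tt\|g_t\|\ge\sqrt B/\eta$ almost surely, so (3) fails for all $\alpha>1$.*

*Proof.* By (4) and (6),

$$
\mathbb E_tf_{t+1}\le f_t-2\kappa\eta(1-\eta)\|g_t\|^2\le f_t-\kappa\eta\|g_t\|^2, \tag{10}
$$

as in [YFT19]. Since $f_1\le\log d$ and $\mathbb E_t\|\Delta_t\|^2=4d\kappa\eta^2\|g_t\|^2$, we obtain $\sum_t\mathbb E\|\Delta_t\|^2\le C$. Then (9) gives $\mathbb E\|W_t\|^2\le C$.

By convexity,

$$
\mathbb E\|G_{s+1}-\bar G_t\|^2\le\mathbb E\|G_s-\bar G_t\|^2-4\kappa\eta\big(\mathbb Ef_s-f(\bar G_t)\big)+\mathbb E\|\Delta_s\|^2.
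$$

Sum over $t\le s<2t$. As $\mathbb Ef_s$ is non-increasing, $\mathbb Ef_{2t}\le f(\bar G_t)+C/t$. Lemma 2(a) and (10) now give the tail bound. By Markov's inequality, the average in (3) is at most $\epsilon+CT^{2\alpha-2}/\epsilon$ for every $\epsilon>0$.

For the lower bound, note that $\operatorname{tr}(Qg_t)=q_t=-\operatorname{tr}(Pg_t)$. Therefore

$$
\|g_t\|^2\ge q_t^2\Big(\frac1k+\frac1r\Big)=\frac{q_t^2}{4\kappa^2B}. \tag{11}
$$

Combine this with (8). ∎

### C. Lower bounds for noisy measurements

Throughout this subsection $r<d$. By (8), leaving the kernel requires a large total learning rate. The next lemma shows that an accurate estimator cannot have one.

**Lemma 4.** *Fix $\alpha\in(0,\frac12]$, $\mu\ge0$ and $\theta<4\alpha-1-2\mu$. For any rule, almost surely on the event that $\|g_t\|=O(t^{-\alpha})$ and $\|G_t\|=O(t^\mu)$,*

$$
\eta_t=O(t^{\mu-\alpha})\qquad\text{and}\qquad\sum_tt^\theta\eta_t^2<\infty.
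$$

*Proof.* Consider the off-diagonal block $b_t=QG_tP$. Since $G_t$ commutes with $\hat\rho_t$,

$$
b_t\rho=Q[G_t,\rho]P=-Q[G_t,g_t]P,\qquad\text{so}\qquad\|b_t\|\le C\|G_t\|\|g_t\|. \tag{12}
$$

Some Pauli operator has $QXP\ne0$, because $P$ is not a multiple of the identity. Any such operator has $|y_X|<1$, since otherwise $XP=\pm P$. When it is measured, both $\hat y_t=1$ and $\hat y_t=-1$ have positive probability. One of these values is at distance at least $1$ from $\operatorname{tr}(\hat\rho_tX)$. Together with (4), this gives

$$
\Pr\{\|b_{t+1}-b_t\|\ge c\eta_t\mid\mathcal F_t\}\ge c,\qquad\|\mathbb E_t\Delta_t\|\le C\eta_t\|g_t\|,\qquad\|\Delta_t\|\le C\eta_t. \tag{13}
$$

The rest of the proof uses only (12) and (13).

On our event, $\|b_t\|=O(t^{\mu-\alpha})$. If $t^{\alpha-\mu}\eta_t$ were unbounded, then (13) and Lemma 8(b) would make $t^{\alpha-\mu}\|b_{t+1}-b_t\|$ unbounded too. This proves the first claim.

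Expanding the square gives

$$
\mathbb E_t\|b_{t+1}\|^2-\|b_t\|^2\ge c\eta_t^2-C\eta_t\|G_t\|\|g_t\|^2. \tag{14}
$$

The right side is at least $\frac c2\eta_t^2-O(t^{2\mu-4\alpha})$. Multiply by $t^\theta$ and sum over $t\le T$. With $\Sigma_T=\sum_{t\le T}t^\theta\eta_t^2$, the sum of the right sides is at least $\frac c2\Sigma_T-O(1)$.

For the left sides, note that $\theta+2\mu-2\alpha<0$. Summation by parts therefore gives

$$
\sum_{t\le T}t^\theta(\|b_{t+1}\|^2-\|b_t\|^2)=O(1).
$$

The martingale differences $t^\theta(\|b_{t+1}\|^2-\mathbb E_t\|b_{t+1}\|^2)$ have conditional variance at most $Ct^{2\theta}\eta_t^2(\|b_t\|+\eta_t)^2=O(t^\theta\eta_t^2)$. By Lemma 8(a), their sum is $O(1)+o(\Sigma_T)$. Thus $\Sigma_T$ is bounded. ∎

We now remove the assumption on $G_t$, and also obtain a version in expectation.

**Lemma 5.** *Let $\alpha\in(\frac14,\frac12]$. For any rule, almost surely on the event $\|g_t\|=O(t^{-\alpha})$, we have*

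$$
\eta_t\le t^{-\alpha+o(1)},\qquad\sum_tt^\theta\eta_t^2<\infty\ \ \text{for all }\theta<4\alpha-1,\qquad S_t\le t^{1-2\alpha+o(1)},
$$

*and $S_t\to\infty$. The same conclusions hold for any schedule with $\mathbb E\|g_t\|^2=O(t^{-2\alpha})$.*

*Proof.* Put $\delta=\alpha-\frac14$. Suppose $\|G_t\|=O(t^\mu)$, which always holds for $\mu=1$. Take any $\nu>0$ with $\nu\ge\mu-\delta$. Lemma 4 gives $\sum_tt^{-2\nu}\eta_t^2<\infty$, so $\|G_t\|=O(t^\nu)$ by Lemmas 3(b) and 2(b).

Repeating this step, we may take $\mu>0$ arbitrarily small. Lemma 4 then gives the first two claims, and Cauchy–Schwarz gives the third. If $S_t$ were bounded, $G_t$ would be bounded, contradicting $\hat\rho_t\to\rho$.

For a schedule, suppose instead that $\|G_t\|_{L^p}=O(t^\mu)$ for every $p$. Since $\|g_t\|\le2$, Hölder's inequality gives

$$
\mathbb E\big[\|G_t\|^j\|g_t\|^2\big]\le t^{j\mu-2\alpha+o(1)},\qquad j=1,2.
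$$

By (12) and (13), both $\mathbb E\|b_t\|^2$ and $\eta_t^2$ are at most $t^{2\mu-2\alpha+o(1)}$. Take expectations in (14) and sum as before, now without a martingale term. This gives $\sum_tt^\theta\eta_t^2<\infty$ for $\theta<4\alpha-1-2\mu$. Hence $\sum_{s<t}\eta_s^2=O(t^{2\nu})$, and Lemmas 3(a) and 2(b) give $\|G_t\|_{L^p}=O(t^\nu)$ for every $p$. The same iteration completes the proof. ∎

To find the constant we need the curvature of $f$ in the directions of the noise. Define

$$
a(\sigma)=\frac1{Nd}\sum_X(1-y_X^2)K_\sigma(X).
$$

**Lemma 6.** *We have $A>0$. If states $\sigma_t$ converge to $\rho$ and their $k$ smallest eigenvalues are $t^{-1/3+o(1)}$, then $\ell_ta(\sigma_t)\to A$. Moreover, $\ell_t\mathbb Ea(\hat\rho_t)\to A$ for every schedule with*

$$
\sum_t\eta_t^2<\infty,\qquad S_t=t^{1/3+o(1)},\qquad\mathbb E\|g_t\|^2=O(t^{-1/2}).
$$

*Proof.* Let $r\ge2$. For some Pauli operator, $PXP$ is not a multiple of $P$. This operator has $|y_X|<1$ and $K_\rho(X)>0$, so $A>0$. The limit follows from continuity of (5).

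Let $r=1$. Then $A>0$ because some $|y_X|<1$. Evaluate (5) in an eigenbasis of $\sigma_t$, with the largest eigenvalue first. The term $(1,1)$ and the terms with $i,j>1$ are at most $t^{-1/3+o(1)}$. The terms $(1,j)$ and $(j,1)$ with $j>1$ have weight $\Lambda=(3+o(1))/\log t$. Also, $\sum_{j>1}|X_{1j}|^2=1-X_{11}^2\to1-y_X^2$. Thus $\ell_tK_{\sigma_t}(X)\to6(1-y_X^2)$.

For the last claim, Lemma 3(a) bounds $\mathbb E\|W_t\|^4$. Outside an event of probability $O(1/\log^2t)$, we therefore have $\|W_t\|^2\le\log t$ and $\|g_t\|\le t^{-1/8}$. By (7) and Lemma 2(b), the first limit holds uniformly under these two conditions. Since $a$ is bounded, the exceptional event contributes $o(1/\ell_t)$. ∎

We can now prove the main lower bound.

**Theorem 2.** *Let $r<d$ and $N<\infty$. Every rule satisfies*

$$
\limsup_{t\to\infty}(t\ell_t)^{2/3}\|g_t\|^2\ge\Gamma_*\qquad\text{almost surely.}
$$

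*Every schedule also satisfies $\limsup_t(t\ell_t)^{2/3}\,\mathbb E\|g_t\|^2\ge\Gamma_*$.*

*Proof.* Put $w_t=(t\ell_t)^{-2/3}$ and $x_t=S_t\sqrt{w_t}$. Fix $\Gamma>0$ and work on the event that $\|g_t\|^2\le\Gamma w_t$ for all large $t$. It suffices to show that this event is null when $\Gamma<\Gamma_*$.

Lemma 5 applies with $\alpha=\frac13$, and hence so does Lemma 3(c). By (8) and (11), $S_t\ge ct^{1/3}$ for large $t$. Thus $S_t=t^{1/3+o(1)}$, and Lemma 6 gives $\ell_ta(\hat\rho_t)\to A$.

Taylor's formula and (4) give

$$
\mathbb E_tf_{t+1}-f_t\ge-2\kappa\eta_t\|g_t\|^2+2\kappa\eta_t^2a(\hat\rho_t)-C\eta_t^3. \tag{15}
$$

Fix $A'\in(0,A)$. Since $\eta_t=o(1/\ell_t)$, the right side is eventually at least $-2\kappa J_t$, where

$$
J_t=\Gamma w_t\eta_t-A'\eta_t^2/\ell_t.
$$

The martingale differences $S_{t+1}(f_{t+1}-\mathbb E_tf_{t+1})$ have conditional variance at most

$$
CS_{t+1}^2\eta_t^2(\|g_t\|+\eta_t)^2\le t^{o(1)}\eta_t^2.
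$$

This is summable by Lemma 5, so their sum converges. Summing the identity $S_{t+1}f_{t+1}-S_tf_t=\eta_tf_t+S_{t+1}(f_{t+1}-f_t)$ now gives

$$
\sum_{t<T}\eta_tf_t\le S_Tf_T+2\kappa\sum_{t<T}S_{t+1}J_t+O(1). \tag{16}
$$

We estimate the three terms in turn. Data processing for the measurement $\{P,Q\}$ gives $f_t\ge-\log(1-q_t)\ge q_t$. By (8),

$$
\sum_{t<T}\eta_tf_t\ge(2\kappa B-o(1))\log S_T=\Big(\frac{2\kappa B}3-o(1)\Big)\log T. \tag{17}
$$

Convexity gives $f_T\le f(\bar G_T)+\|g_T\|\|W_T\|$. By Lemma 2(a),

$$
S_Tf_T=O(1+x_T). \tag{18}
$$

For the last term, use $\eta_t^2\ge2\eta_tz-z^2$ with $z=2\Gamma\ell_tw_t/(3A')$. Since $\ell_tw_t^2=\sqrt{w_t}/t$, this yields

$$
J_t\le-\frac\Gamma3w_t\eta_t+\frac{4\Gamma^2}{9A'}\frac{\sqrt{w_t}}t.
$$

We have $S_{t+1}\eta_t\ge\frac12(S_{t+1}^2-S_t^2)$ and $w_{t-1}-w_t\ge2w_t/(3t)$. Summation by parts gives

$$
\sum_{t<T}S_{t+1}w_t\eta_t\ge\frac{x_T^2}2+\sum_{t<T}\frac{x_t^2}{3t}.
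$$

Consequently,

$$
\begin{aligned}
\sum_{t<T}S_{t+1}J_t&\le-\frac\Gamma6x_T^2+\sum_{t<T}\frac1t\Big(\frac{4\Gamma^2}{9A'}x_t-\frac\Gamma9x_t^2\Big)+O(1)\\
&\le-\frac\Gamma6x_T^2+\frac{4\Gamma^3}{9A'^2}\log T+O(1),
\end{aligned} \tag{19}
$$

where we maximized each quadratic at $x_t=2\Gamma/A'$.

Insert (17)–(19) into (16). The negative multiple of $x_T^2$ absorbs (18). Dividing by $\log T$ gives $B/3\le4\Gamma^3/(9A'^2)$. Letting $A'\uparrow A$, we obtain $\Gamma\ge\Gamma_*$.

Now consider a schedule with $\mathbb E\|g_t\|^2\le\Gamma w_t$ for large $t$. Lemma 5 still applies, so (8) holds almost surely and $\mathbb E\|W_t\|^2$ is bounded. Fatou's lemma gives $\mathbb Eq_t\ge(1-o(1))2\kappa B/S_t$. With (11), this again gives $S_t=t^{1/3+o(1)}$, and Lemma 6 gives $\ell_t\mathbb Ea(\hat\rho_t)\to A$.

Taking expectations in (15), we obtain (16)–(18) with $\mathbb Ef_t$ in place of $f_t$, using Cauchy–Schwarz for (18). Inequality (19) is unchanged, so again $\Gamma\ge\Gamma_*$. ∎

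The same lemmas limit the infidelity, which is the figure of merit in the simulations of [YFT19]. Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$.

**Corollary 1.** *Let $r<d$, $N<\infty$ and $\beta>\frac12$. For every rule, the event $1-F(\rho,\hat\rho_t)=O(t^{-\beta})$ has probability zero.*

*Proof.* We may assume $\beta\le1$. Since $1-F\ge\|g_t\|^2/4$, Lemma 5 applies with $\alpha=\beta/2$. Then (8) gives $1-F\ge q_t\ge t^{\beta-1-o(1)}$, which contradicts $\beta>\frac12$. ∎

Adaptive measurements are suggested in [YFT19] as a possible improvement. To model them, let both $X_t$ and $\eta_t$ be $\mathcal F_t$-measurable. This allows random choices, and it allows a separate learning rate for each Pauli operator.

**Theorem 3.** *Let $r<d$ and $N<\infty$, and suppose that no non-identity Pauli operator commutes with $P$. Fix any adaptive choice of Pauli operators and of learning rates in $[0,\frac12]$. Then for every $\alpha>\frac13$, the event $\|g_t\|=O(t^{-\alpha})$ has probability zero.*

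*Proof.* Every available operator has $QXP\ne0$, and $\mathbb E_t\Delta_t=-2\eta_t\langle g_t,X_t\rangle X_t$. Thus (12) and (13) hold, and so does Lemma 4.

We may assume $\alpha\le\frac12$. Put $\delta=\alpha-\frac13$. Work on the stated event, and suppose $\|G_t\|=O(t^\mu)$. Set

$$
\nu=\max(0,\mu-\delta),\qquad\theta=4\alpha-1-2\mu-\delta.
$$

Lemma 4 gives $\sum_tt^\theta\eta_t^2<\infty$. Since $\theta+2\nu+2\alpha\ge1+3\delta$, Cauchy–Schwarz gives $\sum_tt^{-\nu}\|\mathbb E_t\Delta_t\|<\infty$. Since $\theta+2\nu>0$, we also have $\sum_tt^{-2\nu}\eta_t^2<\infty$.

By Lemma 8(a), the series $\sum_tt^{-\nu}\Delta_t$ converges. Summation by parts gives $\|G_t\|=O(t^\nu)$. Starting from $\mu=1$, finitely many repetitions show that $G_t$ is bounded. This contradicts $\hat\rho_t\to\rho$. ∎

For each rank $r<d$, the hypothesis excludes only a null set of supports. Some hypothesis is necessary. For the qubit state $|0\rangle$, measuring $Z$ at every step produces no shot noise, and a constant learning rate gives error $O(1/t)$.

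### D. Matching upper bounds for noisy measurements

We return to uniformly random measurements and fix a schedule. The plan is to restart exact gradient descent on blocks that become shorter as time $t$ approaches.

Choose $1=t_0<t_1<\dots<t_L=t$, and call $[t_{j-1},t_j)$ block $j$. Let $Y_j$ be the result of applying the maps $\mathcal T_s$ of this block to $G_{t_{j-1}}$. Let $R_j$ and $V_j$ be the sums of $h_s$ and $\eta_s^2$ over the block.

**Lemma 7.** *If all $R_j>0$, then*

$$
\|\nabla f(Y_L)\|^2\le\|\bar g_{t_1}\|^2+\sum_{j=1}^{L-1}\frac{\|G_{t_j}-Y_j\|^2}{R_{j+1}^2}.
$$

*Moreover, $\|g_t-\nabla f(Y_L)\|\le\|G_t-Y_L\|$ and $\|G_{t_j}-Y_j\|_{L^{2p}}^2\le C_{p,d}V_j$.*

*Proof.* Apply Lemma 1(c) to block $j+1$ with $Y=Y_j$. Sum over $j$ and use $Y_1=\bar G_{t_1}$. The other claims follow from (6) and Lemma 3(a). ∎

This gives both a uniform rate and the exact constant.

**Theorem 4.** *(a) Let $\eta_t=\eta_0t^{-2/3}$ with $\eta_0\in(0,\frac12]$. For all states, all $N$ and $t$, and every integer $p\ge1$,*

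$$
\|g_t\|_{L^{2p}}\le Ct^{-1/3},
$$

*with $C$ depending only on $d,p,\eta_0$. For every $\alpha<\frac13$, criterion (3) holds and $\|g_t\|=O(t^{-\alpha})$ almost surely.*

*(b) Let $r<d$ and $N<\infty$. Put $\eta_*=(2B/(9A))^{1/3}$ and $\eta_t=\min\{\frac12,\eta_*\ell_t^{1/3}t^{-2/3}\}$. Then*

$$
\limsup_{t\to\infty}(t\ell_t)^{2/3}\,\mathbb E\|g_t\|^2=\Gamma_*.
$$

*Proof.* It suffices to consider large $t$. Fix $\epsilon\in(0,\frac12]$ and a positive integer $n\le\epsilon t$. Going backwards from $t$, take blocks of lengths $n,2n,4n,\dots$ as long as their total length is at most $\epsilon t$. The remaining times form the first block. Then $t_1\ge(1-\epsilon)t$, and the second block has length at least $\epsilon t/4$.

Both schedules vary by at most a factor $2$ on $[t/2,t]$. For $j\ge2$, the ratio $V_j/R_{j+1}^2$ is therefore at most $C$ divided by the length of block $j$. These ratios sum to at most $C/n$. Lemma 7 gives

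$$
\|\nabla f(Y_L)\|_{L^{2p}}^2\le\|\bar g_{t_1}\|^2+\frac{C\|W_{t_1}\|_{L^{2p}}^2}{(\epsilon t\eta_t)^2}+\frac Cn,\qquad
\|g_t-\nabla f(Y_L)\|_{L^{2p}}^2\le Cn\eta_t^2. \tag{20}
$$

(a) Take $\epsilon=\frac12$ and $n=\lceil t^{2/3}\rceil$. By Lemmas 2(a) and 3(a), every term in (20) is at most $Ct^{-2/3}$. The remaining claims follow from Markov's inequality and the Borel–Cantelli lemma, with $p$ large.

(b) Take $n=\lceil t^{7/10}\rceil$, and write $w_t=(t\ell_t)^{-2/3}$ again. Here $S_t\sim3t\eta_t\sim3\eta_*/\sqrt{w_t}$. By Lemma 3, $W_t\to0$ almost surely and has bounded fourth moments. Hence $\mathbb E\|W_t\|^2\to0$, and (20) with Lemma 2(b) gives

$$
\mathbb E\|\nabla f(Y_L)\|^2\le\Big((1-\epsilon)^{-2/3}\frac B{9\eta_*^2}+o(1)\Big)w_t. \tag{21}
$$

The last block starts at $u=t-n$ and has $R:=R_L=t^{1/30+o(1)}$ and $V:=V_L=t^{-19/30+o(1)}$. Thus (20) also gives the preliminary bound $\mathbb E\|g_t\|^2\le t^{-19/30+o(1)}$.

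We linearize on the last block. Let $Z_s$ be the exact trajectory with $Z_u=G_u$, so that $Z_t=Y_L$. Let $H=\nabla^2f(G_u)$, and write

$$
g_s=\nabla f(Z_s)+H(G_s-Z_s)+e_s.
$$

Lemma 1(b) gives $\|Z_s-G_u\|\le R\|g_u\|$. Since the third derivative of $f$ is bounded,

$$
\|e_s\|\le C\|G_s-Z_s\|\big(\|G_s-Z_s\|+R\|g_u\|\big).
$$

By Lemma 3(a), $\|e_s\|_{L^2}\le C(V+R\sqrt V\|g_u\|_{L^2})\le t^{-18/30+o(1)}$.

Define $U_u=0$ and $U_{s+1}=(1-h_sH)U_s+\xi_s$. The difference $G_s-Z_s$ obeys the same recursion with the extra term $-h_se_s$. Since $1-h_sH$ is a contraction,

$$
\|g_t-\nabla f(Y_L)-HU_t\|_{L^2}\le(1+R)\max_s\|e_s\|_{L^2}=O(t^{-1/2}). \tag{22}
$$

Both $Y_L$ and $H$ are $\mathcal F_u$-measurable, and $\mathbb E_uU_t=0$. So $\nabla f(Y_L)$ and $HU_t$ are orthogonal in $L^2$.

It remains to bound $\mathbb E\|HU_t\|^2$. Let $v_i$ be orthonormal eigenvectors of $H$, with eigenvalues $\lambda_i\in[0,1]$. Put

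$$
\pi_{i,s}=\prod_{s<s'<t}(1-h_{s'}\lambda_i)^2,\qquad
\omega_i=\frac1{N(d^2-1)}\sum_X(1-y_X^2)\langle v_i,X\rangle^2.
$$

Then $\sum_i\lambda_i\omega_i=\kappa a(\hat\rho_u)$, and

$$
\mathbb E_u\|HU_t\|^2=\sum_{i,s}\lambda_i^2\pi_{i,s}\,\mathbb E_u\langle v_i,\xi_s\rangle^2,\qquad
\mathbb E_s\langle v_i,\xi_s\rangle^2\le4\eta_s^2(\omega_i+C\|g_s\|^2).
$$

The sum $\sum_sh_s\lambda_i(2-h_s\lambda_i)\pi_{i,s}$ telescopes and is at most $1$. On the last block $\eta_s=(1+o(1))\eta_t\to0$. It follows that

$$
\lambda_i^2\sum_s4\eta_s^2\pi_{i,s}\le(1+o(1))\lambda_i\eta_t/\kappa.
$$

Using Lemma 6, we conclude that

$$
\mathbb E\|HU_t\|^2\le(1+o(1))\eta_t\,\mathbb Ea(\hat\rho_u)+CV\max_{u\le s<t}\mathbb E\|g_s\|^2=(A\eta_*+o(1))w_t. \tag{23}
$$

Combine (21)–(23) and let $\epsilon\to0$. The upper limit is at most

$$
A\eta_*+\frac B{9\eta_*^2}=\frac32A\eta_*=\Gamma_*.
$$

Theorem 2 gives equality. ∎

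### E. Convergence at a random time

Criterion (3) ignores any set of times of density zero. The next theorem shows that a non-increasing schedule gains nothing in the exponent from this, while a general schedule does.

**Theorem 5.** *Let $N<\infty$.*

*(a) If $\alpha>\frac13$, no non-increasing schedule satisfies (3) both at $I/d$ and at a rank-deficient state.*

*(b) There is a schedule that satisfies (3) at every state for every $\alpha<\frac12$.*

*Proof.* (a) Suppose first that $\eta_t=O(t^{-2/3})$, and let $\rho$ be rank deficient. If $S_t$ is bounded, the error stays bounded away from zero. Otherwise (8) and (11) give $\liminf_tt^{1/3}\|g_t\|>0$ almost surely. In both cases (3) fails.

Suppose next that $t^{2/3}\eta_t$ is unbounded, and let $T$ be a large time at which it reaches a new maximum. Then $\eta_T\ge T^{-2/3}$, and $\eta_T\le\eta_s\le2\eta_T$ for $T/2\le s\le T$. Take $\rho=I/d$, $n=\lceil1/\eta_T\rceil=o(T)$ and $t\in[T/2,3T/4]$.

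For $s\in[T/2,T]$, the inequality $\|g_s\|<s^{-\alpha}$ implies

$$
\|G_s\|^2\le CT^{-2\alpha}=o(\eta_T). \tag{24}
$$

Since $\nabla f(0)=0$ and all $y_X=0$, equations (4) and (6) give

$$
\mathbb E_s\|G_{s+1}\|^2\ge(1-h_s)^2\|G_s\|^2+4d\eta_s^2/N.
$$

As $h_s\le\frac23$ and $\sum_{t\le s<t+n}h_s\le C$, this yields $\mathbb E_t\|G_{t+n}\|^2\ge c\eta_T$.

If $\|g_t\|<t^{-\alpha}$, then (24) and Lemmas 1(a) and 3(a) give $\mathbb E_t\|G_{t+n}\|^4\le C\eta_T^2$. By the Paley–Zygmund inequality, (24) then fails at $s=t+n$ with conditional probability at least $c$.

So the probabilities $\pi_t=\Pr\{\|g_t\|\ge t^{-\alpha}\}$ satisfy $\pi_{t+n}\ge c(1-\pi_t)$. Summing over $t\in[T/2,3T/4]$ shows that (3) fails at $I/d$.

(b) We repeat the step-decay schedule of [GKKN19], with pauses. For each $i\ge4$, starting at time $2^i$, run $i$ stages of $n_i=\lfloor2^i/i^2\rfloor$ steps with learning rates $2^{-1},\dots,2^{-i}$. At all other times set $\eta_t=0$.

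Apply Lemma 7 with these $i$ stages as blocks, extending the first one back to time $1$. Then $\|\bar g_{t_1}\|\le C/n_i$ and $V_1\le Cn_i$. Each ratio $V_j/R_{j+1}^2$ is at most $C/n_i$, and $V_L=n_i4^{-i}\le1/n_i$. During the following pause we therefore have

$$
\mathbb E\|g_t\|^2\le Ci/n_i=O(t^{-1}\log^3t).
$$

The pauses have density one, so Markov's inequality gives (3). ∎

Part (b) also shows that the upper limit in (2) cannot be replaced by a lower limit.

## V. Conclusion

At a rank-deficient state, the MEG estimate loses its weight on the kernel only at rate $1/S_t$, while each update adds noise proportional to $\eta_t$. Balancing these effects gives the exponent $1/3$ and the constant $\Gamma_*$. At a pure state, the leading noise enters through coherences between the support and the kernel. Their Kubo–Mori weight has order $1/\log t$, which explains the logarithmic gain.

For rules that depend on the data, our lower bound is an almost sure statement, and Theorem 4(a) matches its exponent. We have not shown that its constant is attained along sample paths, and we claim no mean squared lower bound for such rules. The running-average variant of [YFT19] reuses earlier outcomes and lies outside our model. Our results show that some change of this kind is necessary: tuning the learning rate within $[0,\frac12]$ from past data cannot give error $O(t^{-1/2})$ at all times.

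## Appendix A: Auxiliary lemmas

The first lemma can be found in [Wil91, Chapter 12].

**Lemma 8.** *(a) Let $m_t$ be square-integrable martingale differences, and put $v_T=\sum_{t\le T}\mathbb E_tm_t^2$. Almost surely, $\sum_{t\le T}m_t$ converges if $v_\infty<\infty$, and is $o(v_T)$ if $v_\infty=\infty$.*

*(b) Events $E_t\in\mathcal F_{t+1}$ occur infinitely often almost surely on the event $\sum_t\Pr(E_t\mid\mathcal F_t)=\infty$.*

The second is the Robbins–Siegmund theorem [RS71].

**Lemma 9.** *Let $u_t,v_t,z_t\ge0$ be $\mathcal F_t$-measurable, with $\mathbb E_tu_{t+1}\le u_t-v_t+z_t$. Almost surely on the event $\sum_tz_t<\infty$, the sequence $u_t$ has a finite limit and $\sum_tv_t<\infty$.*

## Appendix B: Additional proofs

### 1. Proof of Lemma 1

Write $\nabla f(Z)-\nabla f(Y)=\bar H(Z-Y)$, where $\bar H$ is the average Hessian on the segment. By (6), $0\le\bar H\le1$. Thus $(1-h_s\bar H)^2\le1-h_s\bar H$, which proves (a).

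In the same way, $\nabla f(Z_{s+1})=(1-h_s\bar H)\nabla f(Z_s)$. Hence $\gamma_s=\|\nabla f(Z_s)\|^2$ is non-increasing. A convex function with $1$-Lipschitz gradient satisfies [Nes04, Theorem 2.1.5]

$$
f(Z)\ge f(Y)+\langle\nabla f(Y),Z-Y\rangle+\tfrac12\|\nabla f(Z)-\nabla f(Y)\|^2.
$$

Take $Z=Z_s$ and $Y=Z_{s+1}$, and use $h_s\le1$. This gives

$$
f(Z_s)-f(Z_{s+1})\ge\tfrac12h_s(\gamma_s+\gamma_{s+1}), \tag{25}
$$

and (b) follows.

For (c) we use a potential of the type in [TB19]. With $\tau_s=\sum_{u\le s'<s}h_{s'}$, let

$$
\Phi_s=\|Z_s-Y\|^2+2\tau_s\big(f(Z_s)-f(Y)\big)+\tau_s^2\gamma_s.
$$

Convexity gives $\|Z_{s+1}-Y\|^2\le\|Z_s-Y\|^2-2h_s(f(Z_s)-f(Y))+h_s^2\gamma_s$. Combining this with (25),

$$
\Phi_{s+1}-\Phi_s\le\tau_s\tau_{s+1}(\gamma_{s+1}-\gamma_s)\le0.
$$

Thus $\Phi_t\le\|Z_u-Y\|^2$. On the other hand, convexity gives

$$
\Phi_t\ge\|Z_t-Y\|^2+2R\langle\nabla f(Y),Z_t-Y\rangle+R^2\gamma_t\ge R^2\big(\gamma_t-\|\nabla f(Y)\|^2\big).
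$$

This proves (c). ∎

### 2. Proof of Lemma 2

Let $p_1\ge\dots\ge p_d$ be the eigenvalues of $\rho$, and put $\tau_t=2\kappa S_t$. The matrix $\bar\rho_t$ is diagonal in the same basis. Its entries start at $1/d$ and evolve by

$$
\sigma_i'=\sigma_ie^{h(p_i-\sigma_i)}/z,\qquad z=\sum_i\sigma_ie^{h(p_i-\sigma_i)},\qquad h=h_t\le1.
$$

(a) Put $\vartheta_i=p_i/\sigma_i$. We claim that $\sigma_i$ and $\min(\vartheta_i,1)$ remain non-increasing in $i$. This holds initially.

Suppose it holds at some step. Then there is $j\ge1$ such that $p_i\ge\sigma_i$ exactly for $i\le j$. Consequently,

$$
\sum_i\sigma_i(p_i-\sigma_i)=\sum_i(\sigma_i-\sigma_j)(p_i-\sigma_i)\ge0,
$$

and Jensen's inequality gives $z\ge1$.

The function $xe^{-hx}$ increases on $[0,1]$. This preserves the order of the $\sigma_i$, and it gives $\sigma_i'\le p_i$ for $i\le j$. For $i>j$ we have $\vartheta_i'=z\vartheta_ie^{h\sigma_i(1-\vartheta_i)}$, which is non-decreasing in both $\vartheta_i$ and $\sigma_i$ on $[0,1]$. The claim follows.

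If $x=\sigma_i-p_i>0$, then $z\ge1$ gives

$$
\sigma_i'-p_i\le xe^{-hx}\le\frac x{1+hx}.
$$

By induction, $\sigma_i-p_i\le1/(d+\tau_t)$ for all $i$ at time $t$. These differences sum to zero, so

$$
\|\bar g_t\|\le\|\bar g_t\|_1\le\frac{2d}{d+\tau_t}\le\frac{d^2}{S_t}.
$$

If $S_t\to\infty$, then $\sigma_i\to p_i$ and $f(\bar G_t)\to0$. By convexity,

$$
f(\bar G_t)\le\sum_{s\ge t}h_s\|\bar g_s\|^2\le\sum_{s\ge t}\frac{4d^2h_s}{(d+\tau_s)^2}\le\frac C{S_t}.
$$

(b) The $k$ kernel entries are equal by symmetry. Assume $S_t\to\infty$, and put

$$
\gamma=\frac1k+\frac1r=\frac1{4\kappa^2B},\qquad M_t=\sum_{s<t}h_s\bar q_s.
$$

Since $\operatorname{tr}(Q\bar G_t)=-M_t=-\operatorname{tr}(P\bar G_t)$, we have

$$
\log\frac{\bar q_t}k-\frac1r\sum_{i\le r}\log\sigma_i=-\gamma M_t.
$$

Therefore $\bar q_te^{\gamma M_t}$ tends to a constant $c_0>0$. It follows that $e^{\gamma M_{t+1}}-e^{\gamma M_t}=(1+o(1))\gamma c_0h_t$. Summing gives $e^{\gamma M_t}\sim\gamma c_0\tau_t$, and hence

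$$
\bar q_t\sim\frac1{\gamma\tau_t}=\frac{2\kappa B}{S_t}.
$$

Expanding the logarithm gives

$$
f(\bar G_t)=-\sum_{i\le r}p_i\log\frac{\sigma_i}{p_i}=\bar q_t+O(\|\bar g_t\|^2)\sim\frac1{\gamma\tau_t}.
$$

Fix $\epsilon\in(0,1)$ and choose $u$ with $\tau_u\sim(1-\epsilon)\tau_t$. Lemma 1(b) gives

$$
\|\bar g_t\|^2\le\frac{f(\bar G_u)-f(\bar G_t)}{\tau_t-\tau_u}=\frac{1+o(1)}{(1-\epsilon)\gamma\tau_t^2}.
$$

Let $\epsilon\to0$ and note that $1/(\gamma\tau_t^2)=B/S_t^2$.

Finally, $\bar G_t$ is traceless, so $\|\bar G_t\|_{\rm op}\le\log(1/\lambda_{\min}(\bar\rho_t))=O(\log t)$. If instead $S_t$ is bounded, then so is $\bar G_t$. ∎
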